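\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Pull dissemination on the complete graph:\\ a proof without phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a rumor spreads in a complete network of $n$ processes when
every uninformed process asks $f$ random peers for it in each synchronous
round. Mercier, Hayez and Matos showed that $\Theta(\log_{f+1} n)$ rounds are
necessary and sufficient with high probability when $f\in\mathcal{O}(n)$. We
give a short proof of their theorem. The ratio of uninformed to informed
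processes shrinks in expectation by a factor of at least $1+f/2$ in every round,
from the first to the last, and Markov's inequality then gives the upper bound.
The proof has no phases, no concentration bounds and no case distinction on $f$.
The same calculation proves their robustness theorem, in which $\eps n$
processes other than the source are chosen in advance to fail, and calls fail
independently with probability $\delta$, for constants $0\le\eps,\delta<1$.
\end{abstract}

\section{Introduction}

One of $n\ge2$ fully connected processes, the source, holds a rumor that must
reach all the others through calls to random peers. Epidemic algorithms for this
task are used, among other things, to keep replicated databases
consistent~\cite{demers}. They take a sentence to describe, but usually several
pages to analyze. We first recall the two basic strategies and the reason for
this gap.

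\paragraph{Push algorithms.}
Here the informed processes place the calls. With one call per process and
round, the rumor reaches everyone in about $\log_2 n+\ln n$
rounds~\cite{frieze,pittel}. Late calls mostly go to processes that have the
rumor already, so $\Theta(n\ln n)$ copies are sent.

\paragraph{Pull algorithms.}
Here the uninformed processes place the calls~\cite{demers,karp}. A process
stops calling once it is informed, so few copies are wasted. Mercier, Hayez and
Matos~\cite{mhm} analyzed this strategy with $f\in\mathcal{O}(n)$ calls per
round. Their main theorem~\cite[Theorem~3.6]{mhm} states that it informs everyone
in $\Theta(\log_{f+1}n)$ rounds with high probability.\footnote{That is, with
probability $1-\mathcal{O}(n^{-c})$ for some constant $c>0$. Our upper bounds
hold for every prescribed $c$.} They also showed that this bound survives
failures, and that no algorithm with $f$ pushes and $f$ pulls per process and
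round is asymptotically faster.

\paragraph{Analysis by phases.}
Early in an execution, progress is naturally measured by the number of informed
processes. Late in the execution, it is measured by the number of uninformed
ones. Neither number is well concentrated while it is small. Proofs therefore
cut the execution into phases and estimate each one separately. When $f$ grows
with $n$, the phases themselves depend on how fast it grows.

\subsection{Our contributions}

\paragraph{The model.}
We use the generalized random phone call model of~\cite{mhm}, writing $f$ and
$g$ for the integers called $f_{\mathrm{in}}$ and $f_{\mathrm{out}}$ there. In
each synchronous round, every process draws $f$ random targets for pull requests
and $g$ for pushes, and may call any of them. Draws of different processes and
different rounds are independent. A reply arrives in the round of the request,
and a newly informed process can pass the rumor on from the next round. Calls
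are free, and only transmissions of the rumor count as messages.

As in~\cite{mhm}, there are two ways to draw a list of targets: independently
and uniformly among all $n$ processes, or uniformly without replacement among
the other $n-1$ (for lists of length at most $n-1$). Our proofs cover both.

In the \textbf{regular pull algorithm}, each uninformed process uses all of its
$f\ge1$ requests, each informed process answers every request it receives, and
nobody pushes. The \textbf{regular push-then-pull algorithm} precedes this with
a fixed number of rounds in which each informed process pushes to its $g\ge1$
targets and nobody pulls.

\paragraph{One inequality for the whole execution.}
We follow the \emph{odds}, that is, the number of uninformed processes divided
by the number of informed ones. One application of Jensen's inequality shows
that a pull round divides the expected odds by at least $1+f/2$, whatever the
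current state. For all $n$, $f$ and $r$, this gives
\[
  \P(\text{some process is uninformed after $r$ rounds})
  \le n^2\,(1+f/2)^{-r}.
\]
Together with a first moment lower bound, this proves the main theorem
of~\cite{mhm}. It includes the range $f\in\omega(\ln n)$, for which that paper
outlines the argument. We use no earlier result on rumor spreading.

\paragraph{Failures change one constant.}
Suppose that $\eps n$ processes other than the source are chosen in advance to
fail, and that calls fail independently with probability $\delta$. The same
inequality then holds for the surviving processes, with $f$ replaced by
$(1-\eps)(1-\delta)f$. This proves the robustness
theorem~\cite[Theorem~3.9]{mhm}.

For completeness, we also derive the message bounds and the lower bound for
arbitrary algorithms. We treat a single rumor and do not revisit the bit
complexity of multiple rumors discussed in~\cite[Section~5]{mhm}.

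\medskip
Section~\ref{sec:related} compares the proof with earlier ones.
Section~\ref{sec:pull} analyzes the pull algorithm, and
Section~\ref{sec:pushpull} the push-then-pull algorithm.

\section{Related work}
\label{sec:related}

For $f\in\mathcal{O}(\ln n)$, the proof of Mercier et al.~\cite{mhm} applies
Chernoff bounds over four phases, separated at $\ln n$, $n/\ln^2 n$ and
$n/\ln n$ informed processes. The first phase is subdivided into about
$\ln\ln n$ stages. The last extends an argument of Karp et al.~\cite{karp} and
has two parts of its own. Larger values of $f$, and failures, each require a
different subdivision.

Doerr and Kostrygin~\cite{dk} replaced protocol-specific arguments by a general
method based on round targets and Chebyshev's inequality. Out et
al.~\cite{out} gave a framework for dynamic regular graphs with time-dependent
failure rates. Both works have separate theorems for growth and for shrinking,
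and both assume a bounded expected growth factor. Cruciani et
al.~\cite[Section~2]{cfv} proved a $\Theta(\log_k n)$ bound on the complete graph
for simultaneous push and pull with $k\ge2$ calls, where $k$ may grow with $n$.
Their upper bound relies on the single-call result for small $k$. For larger $k$
it combines Chernoff bounds for a push phase, a tail bound on the number of bad
rounds, a pull step and a symmetry lemma.

Some of these longer analyses are more precise than ours. For $f=1$, the expected
number of pull rounds is $\log_2n+\log_2\ln n\pm\mathcal{O}(1)$~\cite{dk}, and
Panagiotou and Reisser~\cite{pr} described the asymptotic behavior of its
distribution. Our argument, like the theorem it proves, determines the number of
rounds only up to a constant factor.

The closest argument we know is that of Mosk-Aoyama and Shah~\cite{ms}, for
single-call push-pull on general networks. They use a supermartingale built from
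the reciprocal of the number of informed processes until half of the network is
informed, and then switch to the number of uninformed processes. Our potential
is the product of these two quantities. Taking the product removes the switch,
and our one-round estimate needs neither pushes nor a bound on the growth in a
round.

The other ingredients are standard. The odds decay exponentially in the
classical logistic model of an epidemic. Conditioning on one success before
applying Jensen's inequality is the device behind the conditional expectation
inequality~\cite[Chapter~6]{mu}. Passing from an expected contraction to a tail
bound is known as multiplicative drift~\cite{djw,dg}. Our lower bounds and
message counts follow the reasoning of~\cite{mhm}, with a union bound in place of
their induction on $f$. What we believe to be new is the observation that the
odds contract in every state of the random process, at the right rate for every
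$f$.

\section{The regular pull algorithm contracts the odds in every round}
\label{sec:pull}

While few processes are informed, the odds fall because their denominator grows.
When few are uninformed, the odds fall because their numerator shrinks. In this
section we capture both effects with one calculation.

\begin{definition}
Let $i_r$ be the number of processes that have learned the rumor by the end of
round $r$, with $i_0=1$, and let $u_r=n-i_r$. The \emph{odds} are
$\Phi_r=u_r/i_r$. Let $T$ be the first $r$ with $u_r=0$ when the algorithm is
left running. Thus an algorithm halted after $r$ rounds succeeds exactly when
$T\le r$.
\end{definition}

We need two lemmas. The first yields all of our lower bounds on the number of
rounds.

\begin{lemma}
\label{lem:growth}
Any algorithm with at most $f$ pull requests and $g\ge0$ pushes per process and
round satisfies $\E[i_r]\le(1+f+g)^r$.
\end{lemma}

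\begin{proof}
Condition on the first $r$ rounds. In the next round, the uninformed processes
draw at most $(n-1)f$ pull targets, each of which is informed with probability at
most $i_r/(n-1)$. Pulls therefore inform at most $fi_r$ processes in expectation.
Pushes inform at most $gi_r$. Hence $\E[i_{r+1}]\le(1+f+g)\,\E[i_r]$.
\end{proof}

The second yields all of the upper bounds. It describes a round that starts with
$i$ informed and $u$ uninformed processes and informs $X$ of the latter.

\begin{lemma}
\label{lem:odds}
Let $i,u\ge1$ be integers, let $m=i+u$, and let $a>0$. If $X$ is binomial with
parameters $u$ and $p$, where $1-p\le\frac{1}{1+ai/m}$, then
\[
  \E\left[\frac{u-X}{i+X}\right]\le\frac{1}{1+a/2}\cdot\frac ui .
\]
\end{lemma}

\begin{proof}
Write $X$ as the sum of the indicators of independent events $A_1,\dots,A_u$,
each of probability $p>0$. Then $\E[X\mid A_v]=1+(u-1)p$, and Jensen's
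inequality gives
\[
  \E\left[\frac{X}{i+X}\right]
  =\sum_{v=1}^{u}p\;\E\left[\frac1{i+X}\,\middle|\,A_v\right]
  \ge\frac{up}{i+1+(u-1)p}
  =\frac{up}{mp+(i+1)(1-p)} .
\]
The hypothesis rearranges to $i(1-p)\le mp/a$. Since $i+1\le2i$, the last
denominator is at most $mp\,(1+2/a)$. Therefore
\[
  \E\left[\frac{u-X}{i+X}\right]
  =\frac ui-\frac mi\,\E\left[\frac{X}{i+X}\right]
  \le\frac ui\left(1-\frac1{1+2/a}\right)
  =\frac{1}{1+a/2}\cdot\frac ui . \qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}[cf.\ {\cite[Theorem~3.6]{mhm}}]
\label{thm:pull}
For all integers $n\ge2$, $f\ge1$ and $r\ge0$, the regular pull algorithm
satisfies
\[
  \P(T>r)\le\frac{n^2}{(1+f/2)^{r}}
  \qquad\text{and}\qquad
  \P(T\le r)\le\frac{(1+f)^r}{n}.
\]
For every $c>0$, it follows that $T\le\lceil2(c+2)\log_{f+1}n\rceil$ with
probability at least $1-n^{-c}$. Moreover, $T>\frac12\log_{f+1}n$ with
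probability at least $1-n^{-1/2}$.
\end{theorem}

\begin{proof}
Condition on the first $r$ rounds, write $i=i_r$ and $u=u_r$, and suppose that
$u\ge1$. In the next round, the uninformed processes learn the rumor
independently, with a common probability $p$. Under either way of drawing
targets, a request reaches an informed process with probability at least $i/n$,
given that the caller's earlier requests in this round did not. Thus
\begin{equation}
\label{eq:miss}
  1-p\le\left(1-\frac in\right)^{f}\le e^{-fi/n}\le\frac1{1+fi/n}.
\end{equation}
By Lemma~\ref{lem:odds} with $m=n$ and $a=f$, the conditional expectation of
$\Phi_{r+1}$ is at most $\Phi_r/(1+f/2)$. This also holds when $u=0$, since both
sides vanish. Now $\Phi_0\le n$, and $T>r$ implies $\Phi_r\ge1/n$. Markov's
inequality gives
\begin{equation}
\label{eq:markov}
  \P(T>r)\le n\,\E[\Phi_r]\le n^2(1+f/2)^{-r}.
\end{equation}
In the other direction, $\P(T\le r)=\P(i_r\ge n)\le(1+f)^r/n$ by Markov's
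inequality and Lemma~\ref{lem:growth} with $g=0$. The remaining claims follow by
substituting for $r$ and using $(1+f/2)^2\ge1+f$.
\end{proof}

If $f\in\mathcal{O}(n)$, or more generally if $f$ is at most polynomial in $n$,
then $\log_{f+1}n\in\Omega(1)$ and the ceiling costs only a constant factor. In
that case $T\in\Theta(\log_{f+1}n)$ with high probability, which is the statement
in~\cite{mhm}.

\begin{corollary}[cf.\ {\cite[Corollary~3.7]{mhm}}]
\label{cor:messages}
The regular pull algorithm sends at most $f(n-1)$ messages. For $f=1$, this
equals the $n-1$ messages that any algorithm needs to inform everyone.
\end{corollary}

\begin{proof}
The source receives no copy of the rumor. Every other process needs one copy,
and receives copies only in the round in which it becomes informed, at most one
per request.
\end{proof}

Allowing as many pushes as pulls cannot improve the order of the number of
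rounds.

\begin{theorem}[cf.\ {\cite[Theorem~3.8]{mhm}}]
\label{thm:lower}
If $g=f$, any algorithm in the model informs all processes within
$\frac14\log_{f+1}n$ rounds with probability at most $n^{-1/2}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:growth} and Markov's inequality,
$\P(i_r\ge n)\le(1+2f)^r/n\le(1+f)^{2r}/n$.
\end{proof}

We now add the failures considered in~\cite{mhm}. Before the execution, an
adversary selects $\eps n$ processes other than the source, and for each of them
a round in which it stops for good. The other $m=(1-\eps)n$ processes are
\emph{good}. In addition, each call fails with probability $\delta$,
independently of everything else, and a failed call carries no message.

\begin{theorem}[cf.\ {\cite[Theorem~3.9]{mhm}}]
\label{thm:failures}
Let $0\le\eps,\delta<1$ and $\alpha=(1-\eps)(1-\delta)$. Let $T'$ be the number
of rounds that the regular pull algorithm takes to inform all good processes
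under these failures. For all integers $n\ge2$, $f\ge1$ and $r\ge0$,
\[
  \P(T'>r)\le\frac{n^2}{(1+\alpha f/2)^{r}}
  \qquad\text{and}\qquad
  \P(T'\le r)\le\frac{(1+f)^r}{(1-\eps)n}.
\]
For every $c>0$, it follows that
$T'\le\lceil\frac2\alpha(c+2)\log_{f+1}n\rceil$ with probability at least
$1-n^{-c}$. If $\eps$ and $\delta$ are constants and $f$ is at most polynomial in
$n$, then $T'\in\Theta(\log_{f+1}n)$ with high probability.
\end{theorem}

\begin{proof}
Let $\Phi'_r$ be the odds among the good processes only. Condition on the first
$r$ rounds, and suppose that they leave $i$ informed and $u\ge1$ uninformed good
processes. Then $i\ge1$, because the source is good. Say that one of these $u$
processes \emph{succeeds} if, in the next round, it places a working call to one
of these $i$ processes. Successes are independent and have a common probability
$p$. Let $X$ be their number. Replies from processes that are not good can only
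lower the odds further, so $\Phi'_{r+1}\le(u-X)/(i+X)$.

The number $K$ of working calls of a process is binomial with parameters $f$ and
$1-\delta$. Given which calls work, their targets form a random list of length
$K$, drawn in the same way as before. As in~\eqref{eq:miss},
\[
  1-p\le\E\left[\left(1-\frac in\right)^{K}\right]
  =\left(1-\frac{(1-\delta)i}{n}\right)^{f}
  \le\frac1{1+(1-\delta)fi/n}
  =\frac1{1+\alpha fi/m}.
\]
So Lemma~\ref{lem:odds} applies with $a=\alpha f$. As in~\eqref{eq:markov}, we
obtain $\P(T'>r)\le n\,\E[\Phi'_r]\le n^2(1+\alpha f/2)^{-r}$.

The proof of Lemma~\ref{lem:growth} counts every call that could deliver the
rumor, so it remains valid under failures. Hence
$\P(T'\le r)\le\P(i_r\ge m)\le(1+f)^r/m$. The upper bound on $T'$ follows from
Bernoulli's inequality $(1+\alpha f/2)^{2/\alpha}\ge1+f$, and the lower bound from
taking $r=\lfloor\frac12\log_{f+1}n\rfloor$.
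\end{proof}

The bound of $f(n-1)$ messages also holds under failures, since a process still
receives copies in at most one round.

\section{The analysis carries over to the push-then-pull algorithm}
\label{sec:pushpull}

The upper bounds above use only one fact about the initial state: the source is
informed, so the odds are at most $n$. They therefore apply after any number of
push rounds, and all that remains is to count the pushes. We use the switching
time suggested in~\cite[Section~4]{mhm}.

\begin{corollary}
Let $c>0$, and allow the failures of Theorem~\ref{thm:failures}. Run the regular
push-then-pull algorithm with $s=\lfloor\log_{g+1}(n/\ln n)\rfloor$ push rounds
and $\lceil\frac2\alpha(c+2)\log_{f+1}n\rceil$ pull rounds. It informs all good
processes with probability at least $1-n^{-c}$, and it sends at most
$f(n-1)+n/\ln n$ messages.
\end{corollary}

\begin{proof}
Conditionally on the outcome of the push rounds, the proof of
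Theorem~\ref{thm:failures} gives the stated probability. After $t$ push rounds,
at most $(g+1)^t$ processes are informed. The number of pushes is therefore at
most $\sum_{t=0}^{s-1}g(g+1)^t<(g+1)^s\le n/\ln n$. The pull rounds add at most
$f(n-1)$ messages.
\end{proof}

For $f=g=1$ and constant $\eps,\delta<1$, both regular algorithms thus inform all
good processes with high probability in $\mathcal{O}(\ln n)$ rounds, using at
most $n+o(n)$ messages. By Theorem~\ref{thm:lower} and
Corollary~\ref{cor:messages}, both bounds are asymptotically optimal already in
the absence of failures.

\end{document}
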